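# Agnostic Robust and Multi-Robust Learning Using Few Rounds of ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Running ERM once on all $k$ perturbations of every training example can lose a factor of about $k$ in robust risk. Boosting the same oracle loses only a factor of 2 (Ahmadi, Blum, Montasser and Stangl, 2023). We ask what a learner can guarantee if it can retrain only a few times.

We show that the best approximation ratio with $r$ rounds of ERM calls is $\Theta(k^{1/\lceil r/2\rceil})$. One call per round attains it. Polynomially many parallel calls, unlimited data and improper predictors do not improve it. The ratio is exactly $k$ for $r\le 2$, and it is asymptotic to $1/(1-\sqrt{1-k^{-2/r}})$ for large even $r$. For multi-robustness over $g$ groups, the best ratio with $r$ calls is $\Theta((gk)^{1/\lceil r/2\rceil})$. Here parallel calls do help: the best ratio with one round of polynomially many calls is $\tilde\Theta(kg^{2/3})$.

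## 1 Introduction

The Patch-Cleanser defense (Xiang et al., 2022) replaces exponentially many attacks on an image by $k$ masked copies. It needs a classifier that is right on all of the copies at once. The simplest way to train one is to add the copies to the data and run empirical risk minimization (ERM).

Ahmadi et al. (2023) showed that this can miss the best robust loss by a factor of $k-1$ when no hypothesis is perfectly robust. They then proved that an algorithm of Feige, Mansour and Schapire (2015) reaches $2\,\mathsf{OPT}+\varepsilon$ by retraining $O(\ln k/\varepsilon^2)$ times. To protect $g$ groups, they nest it inside a second boosting loop.

Each retraining must wait for the previous one, and their counterexample does not show that this wait is needed. One might instead train many models in parallel on differently weighted or relabeled augmentations. One might also train a second time on the mistakes of the first model, as Liu et al. (2021) do for group robustness. *What is the best guarantee available with $r$ rounds of ERM?*

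**Our Contributions.** Section 3 answers this question for a single group.

| Rounds | Best approximation ratio |
|---|---|
| 1 or 2 | exactly $k$ |
| 3 or 4 | $\Theta(\sqrt k)$ |
| $r$ | $\Theta(k^{1/\lceil r/2\rceil})$, with absolute constants |
| $c\ln k$, as $k\to\infty$ | $(1+o(1))/(1-\sqrt{1-e^{-2/c}})$ |

Thus plain augmentation is optimal among non-adaptive methods, a second round gains nothing, and a third gains a square root. The factor 2 of Ahmadi et al. takes $(6.95\ldots+o(1))\ln k$ rounds, however small the additive error. The lower bounds hold for an exact ERM oracle that accepts arbitrary points, labels and weights.

Section 4 treats groups. With $r$ calls, the ratio depends on $g$ and $k$ only through their product, up to constants. A single round of $g^2$ calls lowers the one-call ratio from $gk$ to $O(kg^{2/3})$, and the exponent $2/3$ is optimal.

### 1.1 Related Work

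**Robust Learning from Oracles.** Montasser, Hanneke and Srebro (2020) reduce realizable robust learning to PAC learning, and prove that $\Omega(\log k)$ calls can be necessary. Attias, Kontorovich and Mansour (2022), Montasser (2026), and Hanneke and Shaeiri (2026) use the stronger *robust* ERM oracle. Section 3.1 gives a comparison.

**Boosting and Adaptivity.** The exponent $\lceil r/2\rceil$ echoes the error reduction of Schapire (1990) and Freund (1995). Karbasi and Larsen (2024) and Lyu, Wu and Yang (2024) prove lower bounds for parallel boosting against an adversarial weak learner. From that literature we borrow the idea of releasing one noisy copy of the labels per round. Haghtalab, Montasser and Qiao (2025) study rounds of *sampling* in multi-distribution learning.

**Other Techniques We Use.** Hiding a hypothesis from ERM behind decoys appears in Dughmi and Pour (2026) and Okoroafor (2026). Rounding a randomized binary classifier through its level sets appears in Gnecco Heredia et al. (2023).

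## 2 Setup and Notation

Labels are $\pm1$, and each instance $x\in\mathcal X$ has a perturbation set with $1\le|\mathcal U(x)|\le k$. The space $\mathcal X$ is partitioned into $g$ groups, and $\mathcal D_j$ is the data distribution conditioned on group $j$. Define

$$R_j(f)=\Pr_{(x,y)\sim\mathcal D_j}[\exists z\in\mathcal U(x):f(z)\ne y],\qquad \mathsf{OPT}=\inf_{h\in\mathcal H}\max_{j\in[g]}R_j(h).$$

The sample $S$ contains $m$ independent examples $S_j$ from each $\mathcal D_j$. We write $\hat R_j$ and $\mathsf{OPT}_S$ for the empirical quantities. As in Ahmadi et al., group membership is available only for training examples.

A learner knows $\mathcal U$, $k$, $g$, $\varepsilon$ and a bound $d\ge\mathrm{vc}(\mathcal H)$. It accesses $\mathcal H$ only through *calls*. A call submits any finite weighted labeled dataset and receives a hypothesis of minimum weighted error, with ties broken by a fixed order on $\mathcal H$. A *round* is a batch of calls submitted together. The learner may randomize, evaluate returned hypotheses everywhere, and output any function.

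**Definition 1 (Ratio).** A learner has *ratio* $\alpha$ if, for all $\mathcal U$, $\mathcal H$, distributions and $\varepsilon>0$, its output satisfies

$$\mathbb E\max_jR_j(f)\le\alpha\,\mathsf{OPT}+\varepsilon.$$

Its sample size may be any finite function of $(d,k,g,\varepsilon)$. It is *oracle-efficient* if it makes $2^{o(d)}$ calls for each fixed $(k,g,\varepsilon)$. Let $\alpha(k,r)$ be the infimum of the ratios of oracle-efficient $r$-round learners when $g=1$.

Some limit on calls is necessary, since one round could otherwise try every labeling of the augmented sample. Uniformly random labels show that every ratio is at least 1.

Throughout, $s=\lceil r/2\rceil$ and $\psi(a)=1-(1-a)^k$. For $K\ge1$, put

$$\rho_s(K)=\frac1{1-\sqrt{1-K^{-1/s}}}=K^{1/s}\left(1+\sqrt{1-K^{-1/s}}\right)\le 2K^{1/s}.$$

## 3 Minimizing Robust Loss Using Few Rounds

We begin with the intuition for why a second round does not help.

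**Example 1.** Suppose $h^*$ errs on every perturbation of a $p$ fraction of the examples, and nowhere else. Suppose $h_1$ and $h_2$ err on each perturbation independently with probability $p\ll1/k$. In the first round, all three look equally good to ERM. Once $h_1$ is returned and the data are reweighted, $h_2$ still looks as good as $h^*$. But $h_1$ and $h_2$ disagree on about a $2p$ fraction of the perturbations, and there they give no evidence about the label. Combining them costs about $kp$ in robust risk, while $h^*$ pays $p$.

A third hypothesis breaks these ties. Algorithm 1 continues the process. We state it for $g$ groups, so that it also serves in Section 4. For $g=1$, its updates are those of Feige et al. with a step size that may be very large.

> **Algorithm 1.** Input: $S$ and $r$, with $gk\ge2$.
>
> Set $p=1/(2\rho_s(gk))$, $\lambda=1-2p$ and $\beta=\lambda/p$. Initialize $w(i,z)=1$ for every example $i$ and $z\in\mathcal U(x_i)$, and $W(j)=1$ for every group. For $t=1,\dots,r$:
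>
> 1. Normalize $w(i,\cdot)$ to a distribution $P_i$, and $W$ to a distribution $\pi$.
> 2. Obtain $h_t$ from ERM, with weight $\pi_jP_i(z)/m$ on $(z,y_i)$ for $i\in S_j$.
> 3. Let $\epsilon_{i,t}=\Pr_{z\sim P_i}[h_t(z)\ne y_i]$, $\ e_{j,t}=\frac1m\sum_{i\in S_j}\epsilon_{i,t}$ and $\eta_t=\sum_j\pi_je_{j,t}$.
> 4. Multiply $w(i,z)$ by $1+\beta$ whenever $h_t(z)\ne y_i$.
> 5. If $\eta_t>0$, multiply each $W(j)$ by $1+\lambda e_{j,t}/\eta_t$.
>
> Output $h_1,\dots,h_r$.

**Theorem 1.** *For all $k\ge2$ and $r\ge1$:*

*(a) $0.3\,k^{1/s}\le\alpha(k,r)\le4k^{1/s}$.*

*(b) $\alpha(k,1)=\alpha(k,2)=k$.*

*(c) $\big(1-O(\sqrt{\ln(2s)/s})\big)\rho_s(k)\le\alpha(k,2s)\le\rho_s(k)$, with an absolute implied constant.*

*The upper bounds use one call per round and polynomially many examples.*

**Corollary 2.** *For fixed $\alpha>1$ and $k\to\infty$, the least number of rounds in which an oracle-efficient learner attains ratio $\alpha$ is*

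$$(2+o(1))\,\frac{\ln k}{\ln\big(\alpha^2/(2\alpha-1)\big)}.$$

This follows from (c) and monotonicity in $r$, because $\rho_s(k)\le\alpha$ exactly when $k^{1/s}\le\alpha^2/(2\alpha-1)$.

### 3.1 Comparison with prior related work

The counterexample of Ahmadi et al. concerns one algorithm, whereas Theorem 1(b) covers all oracle-efficient learners with up to two rounds. Their positive result uses a number of rounds that grows as $\varepsilon\to0$. In Theorem 1 the additive error comes from sampling alone.

The oracle lower bounds of Montasser et al. (2020) and Montasser (2026) are for realizable problems. When $k$ is bounded, one exact ERM call on a large augmented sample solves every such problem. Those bounds therefore do not constrain $\alpha(k,r)$. Nor do the parallel boosting bounds apply directly: a weak learner may withhold its best hypothesis, while ERM must return it.

### 3.2 Proof of Theorem 1

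We first bound the empirical loss of Algorithm 1, and then state the generalization and lower bounds.

The weighted error of any hypothesis in Step 2 is at most its worst-group robust loss. Hence $\eta_t\le\mathsf{OPT}_S$. Let $M_i$ be the largest number of hypotheses $h_t$ that err on a single point of $\mathcal U(x_i)$. Comparing that point's final weight with the total weight of example $i$ gives

$$M_i\ln(1+\beta)\le\ln k+\sum_{t=1}^r\ln(1+\beta\epsilon_{i,t}).\tag{1}$$

Also, $1+\beta=(1-p)/p$, $\ 1+\lambda=2(1-p)$ and $4p(1-p)=(gk)^{-1/s}$. Therefore

$$(1+\beta)^s=gk\,(1+\lambda)^{2s}.\tag{2}$$

**Lemma 3.** *For every group $j$, $\ \hat R_j(\mathrm{MAJ}(h_1,\dots,h_r))\le2\rho_s(gk)\,\mathsf{OPT}_S$.*

*Proof.* Suppose the majority vote fails on a fraction $a>\mathsf{OPT}_S/p$ of $S_j$. Every failed example has $M_i\ge s$. Average (1) over these examples and apply Jensen's inequality to get

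$$(1+\beta)^s\le k\prod_t(1+\beta e_{j,t}/a).$$

Some $e_{j,t}$ is positive, because $a>0$ and all weights are positive. For each such $t$ we have $0<\eta_t<ap$, so $\beta e_{j,t}/a<\lambda e_{j,t}/\eta_t$. The product is thus strictly less than the final value of $W(j)$. Each round multiplies $\sum_jW(j)$ by at most $1+\lambda$. Hence $(1+\beta)^s<gk(1+\lambda)^r$, contradicting (2). ∎

**Lemma 4.** *Let $g=1$ and $r=2s$. Let $f_\theta(z)=+1$ exactly when at least $\theta$ of the $h_t(z)$ equal $+1$. Some $\theta$ satisfies $\hat R_1(f_\theta)\le\rho_s(k)\,\mathsf{OPT}_S$.*

*Proof.* In (1), bound each $\ln(1+\beta\epsilon)$ by its tangent at $\epsilon=p$. By (2), the result is

$$\bar\epsilon_i:=\frac1r\sum_t\epsilon_{i,t}\ \ge\ p+c\,(M_i-s),\qquad c=\frac{(1+\lambda)\ln(1+\beta)}{r\beta}.$$

Draw $\theta$ uniformly from $[s-p/c,\ s+p/c]$. A negative example fails when $\theta\le M_i$, and a positive example fails when $2s-\theta<M_i$. In both cases the probability is $\frac12+\frac{c(M_i-s)}{2p}$, clipped to $[0,1]$. This is at most $\bar\epsilon_i/(2p)$. Averaging over $i$ gives $\mathbb E_\theta\hat R_1(f_\theta)\le\mathsf{OPT}_S/(2p)$. ∎

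The learner finds such a $\theta$ by testing the $r+2$ distinct threshold rules on $S$.

**Lemma 5.** *Suppose a learner outputs $f=\phi(h_1,\dots,h_n)$, where $h_i\in\mathcal H$ and $\phi$ lies in a fixed family $\Phi$ of Boolean functions. If always $\max_j\hat R_j(f)\le\alpha\,\mathsf{OPT}_S$, then it has ratio $\alpha$ with $m=\mathrm{poly}(d,n,\log|\Phi|,\log(2gk),\alpha,1/\varepsilon)$.*

*Proof.* By Sauer's lemma, the possible outputs together with $\mathcal H$ have VC dimension $\mathrm{poly}(d,n,\log|\Phi|)$. Passing to the robust loss multiplies VC dimension by $O(\log2k)$ (Attias et al., 2022). By uniform convergence, with probability $1-\varepsilon/2$ all these empirical robust losses, in all groups, are within $\varepsilon/(2+2\alpha)$ of their means. ∎

For the lower bound, define

$$\omega_r(p)=\sum_{i=0}^r\binom ri\min\{p^i(1-p)^{r-i},\ p^{r-i}(1-p)^i\}.$$

This is twice the Bayes error of guessing a uniform bit from $r$ independent copies, each flipped with probability $p$.

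**Lemma 6.** *For every $p\in(0,1/2)$, $\ \alpha(k,r)\ge\psi(\omega_r(p))/(2p)$.*

The proof is in Appendix A.3. It turns Example 1 into a class on which each round of exact ERM reveals at most one new noisy copy of the labels.

*Proof of Theorem 1.* Lemmas 3–5 give the upper bounds in (a) and (c). For (b), an example on which $h_1$ fails has $\epsilon_{i,1}\ge1/k$, so $\hat R_1(h_1)\le k\,\mathsf{OPT}_S$.

For the lower bounds we may take $r=2s$. Since $\omega_2(p)=2p$, letting $p\to0$ in Lemma 6 proves (b). For the other parts we use

$$\omega_{2s}(p)\ge\binom{2s}s\big(p(1-p)\big)^s,\qquad \binom{2s}s\ge\max\Big\{2^s,\ \frac{4^s}{2\sqrt s}\Big\}.$$

Part (a) is trivial if $k^{1/s}\le2$. Otherwise take $p=k^{-1/s}$. Then $\omega_{2s}(p)\ge1/k$, and the ratio is at least $\frac12(1-1/e)k^{1/s}$.

For (c), let $K=\max\{1,k/(2s)\}$. If $K>1$, take $p=1/(2\rho_s(K))$. Then $\omega_{2s}(p)\ge\sqrt s/k$, so

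$$\alpha(k,2s)\ge(1-e^{-\sqrt s})\,\rho_s(K).$$

This also holds when $K=1$, since $\rho_s(1)=1$. Put $\zeta=(2s)^{1/s}=1+O(\ln(2s)/s)$. We have $k^{1/s}\le\zeta K^{1/s}$ and $K^{-1/s}-k^{-1/s}\le\zeta-1$. Hence $\rho_s(k)\le\zeta(1+\sqrt{\zeta-1})\,\rho_s(K)$, which proves (c). ∎

## 4 Multi-robustness guarantees with few rounds

**Summary of Results.** Theorem 7 gives the best ratio with $r$ calls, and also with ensembles of size $r$. Theorem 8 gives the best ratio with one round of parallel calls. Generalization follows from Lemma 5 in both cases.

### 4.1 Comparison to prior work on multi-robustness

The nested algorithm of Ahmadi et al. makes $O(\ln g\ln k/\varepsilon^4)$ sequential calls, for a stated bound of $2(\mathsf{OPT}_S+\varepsilon)$. Algorithm 1 moves both sets of weights after every call, and Step 5 normalizes by the observed error. This yields a multiplicative guarantee for every $r$ without knowledge of $\mathsf{OPT}$. For instance, ratio 3 takes $O(\ln(gk))$ calls, whatever the value of $\varepsilon$.

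### 4.2 Few calls and small ensembles

**Theorem 7.** *Let $gk\ge2$. The majority vote of Algorithm 1 has ratio $2\rho_s(gk)\le4(gk)^{1/s}$. Conversely, a learner has ratio at least $(gk)^{1/s}/70$ if either*

*(i) it makes at most $r$ calls, or*

*(ii) it is oracle-efficient, uses any number of rounds, and outputs $z\mapsto\phi(h_1(z),\dots,h_r(z))$ for a Boolean function $\phi$ and $r$ of the returned hypotheses.*

The upper bound follows from Lemmas 3 and 5. The lower bound is proved in Appendix A.4. In particular, an oracle-efficient learner that deploys a single trained model loses a factor $\Omega(gk)$, however adaptively it trains.

### 4.3 A single round of parallel calls

**Theorem 8.** *Let $g\ge2$ and $k\ge1$. One round of at most $g^2$ calls attains ratio $18kg^{2/3}$ with polynomially many examples. Every one-round learner making $\mathrm{poly}(d,k,g,1/\varepsilon)$ calls has ratio $\Omega(kg^{2/3}/\ln^2(gk))$, where the constant depends on the polynomial.*

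The algorithm uses the agreement rule of Patch-Cleanser, with pairs of groups in place of pairs of masks. The lower bound is proved in Appendix A.5.

*Proof of the upper bound.* For each pair of groups $i\le j$, call ERM with weight $1/3$ on group $i$, another $1/3$ on group $j$, and $1/3$ spread evenly over all groups. Weight the perturbations of each example uniformly. Write $h_{ij}=h_{ji}$ for the answer, and let $\Delta=3k\,\mathsf{OPT}_S$. Robust loss is at most $k$ times the average loss over perturbations, so

$$\hat R_i(h_{ij})\le\Delta,\qquad\sum_l\hat R_l(h_{ij})\le g\Delta.$$

Given a distribution $\pi$ on groups, set

$$A=\{i:\pi_i>g^{-1/3}\},\qquad B=\{j:\pi_j>g^{-2/3}\}.$$

Then $A\subseteq B$, $|A|\le g^{1/3}$ and $|B|\le g^{2/3}$.

Define $f_\pi(z)$ as follows. If, for some $i\in A$, the row $(h_{ij}(z))_{j\in B}$ is unanimous, output its label. Two unanimous rows $i,i'$ share the entry $h_{ii'}(z)$, so this is well defined. If there is no such row, output $h_{11}(z)$.

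Consider a mistake of $f_\pi$ on a perturbation of an example from group $l$.

- If $l\in A$, then $h_{lj}$ errs there for some $j\in B$.
- If $l\in B\setminus A$, then $h_{11}$ errs, or $h_{il}$ errs for some $i\in A$.
- If $l\notin B$, then $h_{11}$ errs, or $h_{ii}$ errs for some $i\in A$.

Collecting the terms for $h_{lj}$ and $h_{il}$, then for $h_{11}$, and then for $h_{ii}$, we obtain

$$\sum_l\pi_l\hat R_l(f_\pi)\le|B|\Delta+g^{-1/3}\cdot g\Delta+|A|\,g^{-2/3}\cdot g\Delta\le3g^{2/3}\Delta.$$

There are at most $4^g$ rules $f_\pi$. By the minimax theorem, some mixture of them has expected robust loss at most $3g^{2/3}\Delta$ on every group. By Carathéodory's theorem, $g+1$ rules suffice. Their weighted majority vote at most doubles each loss, giving $18kg^{2/3}\mathsf{OPT}_S$. None of this requires further calls, and Lemma 5 applies with $\log|\Phi|=O(g^2)$. ∎

## 5 Conclusion

The gap between data augmentation and boosting found by Ahmadi et al. is governed by the number of rounds. Parallel calls cannot reduce the order of the dependence on perturbations, although they can reduce the dependence on groups.

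Three questions remain. We do not know the leading constant for fixed $r\ge3$, or the dependence on $g$ with two or more parallel rounds. Also, our lower bounds are over general perturbation sets of size $k$, the setting of Ahmadi et al.'s theorems. Particular families of masks might allow better ratios.

## A Supplementary Materials

### A.1 The hard distributions

All three lower bounds use the same random distributions. A learner's guarantee holds for every instance, so it also holds on average over a random one. The parameter $N$ tends to infinity after all others, including $m$, are fixed.

Each index $n\in[N]$ independently receives a uniform sign $b_n$ and a uniform group $c_n\in[g]$. We disregard the event, of probability $o(1)$, that some group receives fewer than $N/(2g)$ indices. Split the indices of each group uniformly at random into *blocks* of size $k$, leaving fewer than $k$ over.

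Let $Z=[N]\times\{\pm1\}$. The space $\mathcal X$ consists of $Z$ and its $k$-element subsets, with $\mathcal U(z)=\{z\}$ for a point and $\mathcal U(x)=x$ for a subset. To sample from $\mathcal D_j$, choose a uniform block $I$ of group $j$ and a uniform label $y$, and set

$$x=\{(n,yb_n):n\in I\}.$$

The supports of the $\mathcal D_j$ are disjoint, and $\mathcal U$ reveals nothing about the blocks.

A vector $v\in\{\pm1\}^N$ defines the hypothesis $(n,\sigma)\mapsto\sigma v_n$, which we extend by $+1$ on subsets. It errs at index $n$ exactly when $v_n\ne b_n$. Every ERM call then maximizes $\langle w,v\rangle$ for some $w\in\mathbb R^N$ determined by the call.

Each class will contain a target $v^*$, placed last in the tie-breaking order. It is obtained from $b$ by flipping each whole block, and each leftover index, independently with probability $\eta$. Thus

$$\mathbb E\,\mathsf{OPT}\le\eta+o(1).\tag{3}$$

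For a predictor $f$, let $a_j^y(f)$ be the fraction of indices $n$ in group $j$ with $f(n,yb_n)\ne y$.

Let $V$ be a finite list of random vectors, and let $V_n$ be the list of their $n$th coordinates. Suppose the triples $(b_n,c_n,V_n)$ are i.i.d., and the *error pattern* $b_nV_n$ is independent of $b_n$ given $c_n$. For a distribution $\pi$ on groups, let $P_\pi$ be the law of this pattern when the group is drawn from $\pi$. Define the symmetric quantity

$$\omega(\pi,\pi')=\sum_e\min\{P_\pi(e),P_{\pi'}(-e)\}.$$

**Lemma 9.** *Fix $\xi>0$.*

*(a) If $f$ is a fixed function of $V$, then with probability $1-e^{-\Omega(N)}$,*

$$\sum_j\big(\pi_ja_j^+(f)+\pi'_ja_j^-(f)\big)\ge\omega(\pi,\pi')-\xi.$$

*The implied constant depends only on $g$ and $\xi$.*

*(b) Suppose $f$ is determined by $S,b,c$ and by further randomness that, given $(b,c)$, is independent of the blocks and $S$. Conditionally on these determining variables,*

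$$\mathbb ER_j(f)\ge\tfrac12\big(\psi(a_j^+(f))+\psi(a_j^-(f))\big)-o(1).$$

*Proof.* (a) Put

$$X_n=g\pi_{c_n}\mathbf 1[f(n,b_n)\ne+1]+g\pi'_{c_n}\mathbf 1[f(n,-b_n)\ne-1].$$

Given $V$, these variables are independent and lie in $[0,2g]$. Whichever labels $f$ assigns to $(n,\pm1)$,

$$\mathbb E[X_n\mid V]\ge\sum_{\sigma=\pm1}\min\Big\{\mathbb E\big[g\pi_{c_n}\mathbf 1[b_n=\sigma]\mid V_n\big],\ \mathbb E\big[g\pi'_{c_n}\mathbf 1[b_n=-\sigma]\mid V_n\big]\Big\}.$$

The right-hand sides are i.i.d. and bounded, with mean

$$\tfrac12\sum_\sigma\sum_e\min\{P_\pi(\sigma e),P_{\pi'}(-\sigma e)\}=\omega(\pi,\pi').$$

If group $j$ has $N_j$ indices, then $\frac1N\sum_nX_n=\sum_j\frac{gN_j}N(\pi_ja_j^++\pi'_ja_j^-)$. Apply Hoeffding's inequality to the $X_n$ given $V$, to the right-hand sides above, and to the $N_j$.

(b) All but $m$ blocks of group $j$ are unsampled. Under the conditioning, a random unsampled block is a uniform $k$-subset of that group's unsampled indices. For label $y$, it contains an error with probability at least $\psi(a_j^y)-o(1)$. ∎

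The sample takes only $N^{O(1)}$ values. By a union bound, (a) also holds when $f$ depends on $S$. By conditioning, $f$ may further depend on independent coins. We will also use the fact that $\psi$ is increasing and concave with $\psi(0)=0$. Hence, for $a,a',t\in[0,1]$,

$$a+a'\ge t\quad\Longrightarrow\quad\psi(a)+\psi(a')\ge\psi(t).\tag{4}$$

### A.2 Hiding hypotheses from exact ERM

Fix $\gamma\in(0,1/2)$. A *blur* $\tilde u$ of $u\in\{\pm1\}^N$ flips each coordinate independently with probability $\gamma$. The flips are independent of everything else, so blurs reveal no more about $b$ than $u$ does. The next lemma shows that the best of many blurs nevertheless matches any competitor with the same mean.

**Lemma 10.** *There is $C\le\mathrm{poly}(k/\gamma)$ such that, for every $L\ge1$ and $w\in\mathbb R^N$, there are $w'\in\mathbb R^N$ and $\tau\in\mathbb R$ with the following properties.*

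*(a) Suppose the coordinates of a random sign vector $v$ split into independent sets of size at most $k$, and each coordinate takes each sign with probability at least $\gamma$. Then*

$$\Pr\big[\langle w,v\rangle>\tau+\langle w',\mathbb Ev\rangle\big]\le2e^{-L}.$$

*(b) Suppose $u$ has independent coordinates. With probability at least $1-e^{-L}$ over $u$,*

$$\Pr\big[\langle w,\tilde u\rangle\ge\tau+\langle w',\mathbb E\tilde u\rangle\ \big|\ u\big]\ge e^{-CL},$$

*where $\mathbb E\tilde u=(1-2\gamma)\mathbb Eu$. In particular, among $\lceil Le^{CL}\rceil$ blurs of $u$, one reaches this value with probability at least $1-2e^{-L}$.*

*Proof.* Let $\nu=\gamma^2/36$, $q=\lceil8kL/\nu^2\rceil$ and $D=\lceil q/\gamma^2\rceil$. Call the $D$ coordinates of largest magnitude *heavy*, and let $a$ be the smallest of their magnitudes. If $w$ has fewer than $D$ nonzero coordinates, call those heavy and set $a=0$. Let $w'$ be $w$ with the heavy coordinates zeroed, and set

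$$\tau=\|w-w'\|_1-\gamma Da+\sqrt{2kL}\,\|w'\|_2.$$

(a) If $a>0$, Hoeffding's inequality shows that $v$ disagrees with the sign of $w$ on at least $\gamma D/2$ heavy coordinates, except with probability $e^{-\gamma^2D/(2k)}\le e^{-L}$. The heavy coordinates then contribute at most $\|w-w'\|_1-\gamma Da$. This bound is trivial if $a=0$.

Each independent set $I$ contributes to $\langle w',v\rangle$ a term of magnitude at most $\sqrt k\|w'_I\|_2$. So $\langle w',v\rangle$ exceeds its mean by more than $\sqrt{2kL}\|w'\|_2$ with probability at most $e^{-L}$.

(b) First consider $Y=\sum_n t_n(\tilde u_n-\mathbb E[\tilde u_n\mid u])$ for a fixed $u$ and a unit vector $t$. We have $\mathbb EY=0$, $\ 2\gamma\le\mathbb EY^2\le1$ and $\mathbb EY^4\le7\,\mathbb EY^2$. Hölder's inequality gives

$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac\gamma3.$$

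The Paley–Zygmund inequality now gives $\Pr[Y\ge\nu]\ge\nu$.

Deal the non-heavy coordinates into $q$ piles, always adding to the pile of least squared $w$-norm. These squared norms differ by at most $a^2$. Each pile therefore has norm at least $\|w'\|_2/\sqrt q-a$. Apply the preceding bound to every pile. With probability at least $\nu^q$,

$$\langle w',\tilde u\rangle-(1-2\gamma)\langle w',u\rangle\ \ge\ \nu\sqrt q\,\|w'\|_2-\nu qa\ \ge\ 2\sqrt{2kL}\,\|w'\|_2-\gamma Da.$$

Independently, $\tilde u$ matches the sign of $w$ on all heavy coordinates with probability at least $\gamma^D$. Finally, with probability at least $1-e^{-L}$ over $u$,

$$(1-2\gamma)\langle w',u\rangle\ge\langle w',\mathbb E\tilde u\rangle-\sqrt{2L}\,\|w'\|_2.$$

Adding the three estimates proves (b), since $\nu^q\gamma^D\ge e^{-CL}$ for some $C\le\mathrm{poly}(k/\gamma)$. ∎

### A.3 Proof of Lemma 6

Take an oracle-efficient $r$-round learner of ratio $\alpha$. Fix small $\varepsilon,\gamma,\xi>0$, and let $Q=Q(d)\ge1$ bound its number of calls.

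**The class.** Obtain $u^1,\dots,u^r$ from $b$ by flipping every coordinate independently with probability $p$. *Level* $t\le r$ consists of $n_t$ blurs of $u^t$. Level $r+1$ consists of $v^*$ alone, with $1-2\eta=(1-2p)(1-2\gamma)$. Given $b$ and the blocks, the levels are independent and every member has mean $(1-2\eta)b$. Ties favor lower levels.

Set $n_{r+1}=1$ and, for $t=r,\dots,1$,

$$L_t=\ln\Big(\frac{4rQ}\xi\sum_{t'>t}n_{t'}\Big),\qquad n_t=\lceil L_te^{CL_t}\rceil.$$

Then $\log|\mathcal H|=O(\log2Q)$, with a constant depending only on $k,r,\gamma,\xi$. Since $Q=2^{o(d)}$, we can fix $d$ so large that $\mathrm{vc}(\mathcal H)\le\log_2|\mathcal H|\le d$. This also fixes $m$.

**An ideal run.** Suppose calls in round $t$ are answered using levels $1,\dots,t$ only. Condition on $b$, the blocks, $S$, the learner's coins and the levels below $t$. This fixes the calls of round $t$.

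For each call, Lemma 10(b) applies to level $t$, and Lemma 10(a) applies to each member of a later level. The two thresholds coincide. A later member therefore strictly beats all of level $t$ with probability at most

$$\Big(2+2\sum_{t'>t}n_{t'}\Big)e^{-L_t}\le\frac{\xi}{rQ}.$$

Hence the ideal run and the true run agree with probability at least $1-\xi$.

**The risk.** The ideal output is a function of $V=(u^1,\dots,u^r)$, the sample, and independent coins, which include the blurring flips. For this $V$ we have $\omega=\omega_r(p)$. By Lemma 9, (3) and (4),

$$\alpha\eta+\varepsilon\ge\tfrac12\psi(\omega_r(p)-\xi)-\xi-o(1).$$

Let $N\to\infty$, and then let $\varepsilon,\gamma,\xi\to0$, so that $\eta\to p$. ∎

### A.4 Proof of the lower bound in Theorem 7

Let $\ell\ge s$ be the largest integer with $\binom\ell s\le g$. From $g<\binom{\ell+1}s\le(2e\ell/s)^s$ we get $s/\ell\le2e\,g^{-1/s}$. Assign an $s$-subset $T_j\subseteq[\ell]$ to each group, using every such subset at least once.

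If $k^{1/s}<4$ and $\ell<2s$, then $(gk)^{1/s}<16$ and the claim is trivial. Otherwise set

$$p=\begin{cases}2k^{-1/s}&\text{if }k^{1/s}\ge4,\\ 1&\text{if }k^{1/s}<4\text{ and }\ell\ge2s.\end{cases}$$

In both cases $p\le4k^{-1/s}$. Fix small $\varepsilon,\gamma,\xi$, and let $Q$ bound the number of calls.

**The class.** A *base vector of type* $a\in[\ell]$ flips each $b_n$ independently with probability $p\,\mathbf 1[a\in T_{c_n}]$. For each type, draw $M$ independent base vectors and put one blur of each in $\mathcal H$. Add $v^*$, with $1-2\eta=(1-2\gamma)(1-2ps/\ell)$. Given $b$ and $c$, the means of the blurs, averaged over the $\ell$ types, equal $\mathbb Ev^*$.

**An ideal run.** Answer all calls without $v^*$. Condition on $b$, $c$, the blocks, $S$ and the learner's coins, and put $L=\ln(4Q/\xi)$.

Fix any sequence of fewer than $Q$ positions in $\mathcal H\setminus\{v^*\}$. Let $w$ be the next call the learner would make if given the members at those positions as answers, with $w=0$ if this is undefined. For some type, the blurs satisfy $\langle w',\mathbb E\tilde u\rangle\ge\langle w',\mathbb Ev^*\rangle$. At least $M-Q$ members of that type lie outside the sequence and are independent of $w$. By Lemma 10(b), each of them independently reaches $\tau+\langle w',\mathbb Ev^*\rangle$ with probability at least $e^{-CL}/2$.

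The probability that, for some sequence, none reaches it is at most

$$Q(\ell M)^Q\exp\big(-(M-Q)e^{-CL}/2\big).$$

This is at most $\xi$ for some $M=(2Q)^{O(1)}$, where the constant is independent of $d$ and $N$. So we can again fix $d\ge\log_2|\mathcal H|$.

The target is conditionally independent of the ideal run. By Lemma 10(a), it exceeds the threshold on some call with probability at most $\xi$. The two runs thus agree with probability at least $1-2\xi$.

**The risk.** Let $V$ be the base vectors at any fixed set of at most $r$ positions. We claim that two groups $j,j'$, possibly equal, have $\omega(j,j')\ge1/k$. Here a group stands for the point mass on it.

If $k^{1/s}\ge4$, split $V$ into two parts of size at most $s$. Choose $T_j$ to contain the types in the first part, and $T_{j'}$ those in the second. In group $j$, exactly the first part errs with probability at least $(p(1-p))^s\ge1/k$. The same holds for the second part in group $j'$. These two patterns are opposite.

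If $p=1$, cover the types in $V$ by two disjoint sets $T_j,T_{j'}$. The patterns of the two groups are then deterministic and opposite. This proves the claim.

Under (i) or (ii), the ideal output is determined by $S$, independent coins, one such list $V$, and one of at most $r^r2^{2^r}$ rules. The number of lists and rules does not depend on $N$. By Lemma 9(a) and a union bound, with probability $1-o(1)$ the output has a pair $j,j'$ with

$$a_j^++a_{j'}^-\ge1/k-\xi\qquad\text{and}\qquad a_{j'}^++a_j^-\ge1/k-\xi.$$

By Lemma 9(b) and (4), its expected worst-group risk is at least $\frac12\psi(1/k-\xi)-o(1)$. Taking limits as before gives

$$\alpha\ge\frac{1-1/e}{2ps/\ell}\ge\frac{1-1/e}{16e}(gk)^{1/s}\ge\frac{(gk)^{1/s}}{70}.\qquad∎$$

### A.5 Proof of the lower bound in Theorem 8

Set $\varepsilon=0.01$ and $\gamma=1/(2gk)$. Let $Q$ bound the number of calls, and put $L=\ln Q+7$. Independently of the data, choose uniformly random disjoint sets $A,B\subseteq[g]$ of sizes $n_A=\lceil g^{1/3}/2\rceil$ and $n_B=\lceil g^{2/3}/2\rceil$. Put

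$$\delta=\min\Big\{1,\ \frac{Ln_A}g+\frac L{n_B}+\frac{L^2n_B}{g\,n_A}\Big\}=O(L^2g^{-2/3}).$$

A *charging* $\chi$ assigns each pair in $A\times B$ to one of its two groups. Let $\chi_j$ be the fraction of pairs containing $j$ that are assigned to $j$, with $\chi_j=0$ outside $A\cup B$.

**A cheap charging.** We claim that, for any fixed distribution $\pi$ on groups, some charging has $\sum_j\pi_j\chi_j\le\delta$, except with probability $2e^{e-1-L}$ over $A$ and $B$.

Let $Y=\sum_{j\in A}\min\{1,\pi_jg/n_A\}$. Its terms lie in $[0,1]$, and $\mathbb EY\le1$. Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963). Hence $\mathbb Ee^Y\le e^{e-1}$, and $Y\le L$ except with probability $e^{e-1-L}$.

When $Y\le L$, the set $A_1=\{j\in A:\pi_j>n_A/g\}$ satisfies $|A_1|\le L$ and $\pi(A\setminus A_1)\le Ln_A/g$. Define $B_1$ in the same way, with the corresponding bounds.

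Assign the pairs in $A_1\times(B\setminus B_1)$ to their $B$ end, and all other pairs to their $A$ end. The groups in $A\setminus A_1$, $A_1$ and $B\setminus B_1$ contribute at most $Ln_A/g$, $\ L/n_B$ and $(L/n_A)(Ln_B/g)$, respectively. Those in $B_1$ contribute nothing. The total is also at most 1, which proves the claim.

**The class.** Independently mark each index red with probability $1/(2k)$, blue with probability $\delta/(2k)$, and otherwise leave it unmarked. Each index whose group is in $A\cup B$ also picks a uniform *partner* group on the other side. For a charging $\chi$ and a set $T\subseteq[g]$, the vector $u^{\chi,T}$ flips $b_n$ in exactly two cases:

- $n$ is red, and $\chi$ assigns the pair formed by $c_n$ and its partner to $c_n$;
- $n$ is blue, and $c_n\in T$.

The class consists of $\lceil Le^{CL}\rceil$ blurs of every $u^{\chi,T}$, together with $v^*$, where $1-2\eta=(1-2\gamma)(1-\delta/k)$.

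We have $\log_2|\mathcal H|\le(gk)^{c_0}L$ for an absolute constant $c_0$. Take $d=(gk)^{c_0+1}$. Then $L=O(\ln(gk))$, so $\mathrm{vc}(\mathcal H)\le d$ once $gk$ is large. For bounded $gk$ there is nothing to prove.

**An ideal run.** Answer all calls without $v^*$. Condition on $b$, $c$, the blocks, $S$ and the learner's coins. Since there is only one round, this fixes every call, independently of $A$, $B$, the marks and the partners.

For a call $w$, put $W_j=\sum_{n:c_n=j}w'_nb_n$ and $T=\{j:W_j<0\}$. Apply the claim to the normalized positive parts $W_j^+$ to choose $\chi$. If they all vanish, any $\chi$ will do. Taking expectations over marks and partners,

$$\langle w',\mathbb Eu^{\chi,T}\rangle=\sum_jW_j\Big(1-\frac{\chi_j+\delta\,\mathbf 1[j\in T]}k\Big)\ge\Big(1-\frac\delta k\Big)\sum_jW_j.$$

Multiplying by $1-2\gamma$ gives $\langle w',\mathbb E\tilde u^{\chi,T}\rangle\ge\langle w',\mathbb Ev^*\rangle$. By Lemma 10, the ideal and true runs differ with probability at most $Q(2e^{e-1}+4)e^{-L}<0.02$.

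**The risk.** Now condition only on $A$ and $B$, and let $V$ list all the $u^{\chi,T}$. A red index of group $j\in A$ with partner $j'$ has the opposite error pattern to a red index of group $j'$ with partner $j$. If $\pi$ and $\pi'$ are uniform on $A$ and $B$, each pair in $A\times B$ therefore contributes $1/(2kn_An_B)$ to the overlap. Thus $\omega(\pi,\pi')\ge1/(2k)$.

By Lemma 9(a), with probability $1-o(1)$ the ideal output has $a_j^y\ge1/(5k)$ for some $j$ and $y$. By Lemma 9(b), the true output has expected worst-group risk at least

$$\tfrac12(1-e^{-1/5})-0.02-o(1)\ge0.07.$$

Finally, (3) gives $\alpha\eta\ge0.06$, while $\eta\le\delta/(2k)+\gamma=O\big(\ln^2(gk)/(kg^{2/3})\big)$. ∎
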